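# Planted Bisection at Constant Degree: Linear Time Above $d\theta^4=1$, Superlinear Message Passing Below

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse planted bisection model, $n$ nodes receive independent random colors $\pm1$. Two nodes are adjacent with probability $d(1+\theta)/n$ if their colors agree and $d(1-\theta)/n$ otherwise, where $d>1$ and $0<\theta<1$ are known constants. A partition correlated with the colors can be found exactly when $d\theta^2>1$. The best previous time bound for this task is $O(n\log n)$.

We show that if $d\theta^4>1$, then $O(n)$ time suffices to come within any fixed $\epsilon$ of the best possible accuracy. The algorithm can also be run with $O(n)$ one-bit messages along the edges, in $O(\log^3n)$ rounds.

For message passing this threshold is sharp. Suppose that $d\theta^4<1$ and that the identities of neighbors are not known in advance. Then any protocol with $n^{o(1)}$ rounds and $o(\log n)$-bit messages needs $\omega(n)$ messages to beat random guessing by a constant. This holds even if the protocol is directed by a computationally unbounded controller that sees the state of every node.

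## 1 Introduction

The planted bisection problem is to recover two hidden classes of nodes from a random graph in which edges are more likely within a class than between classes. Let the two edge probabilities be $p$ and $r$. Condon and Karp [8] showed that when $p-r\ge n^{-1/2+\epsilon}$, the classes can be found in linear time. Their algorithm builds a small, imperfectly partitioned core and uses it as a guide for placing more nodes. This paper asks how far linear time can reach as the graph becomes sparse.

We work at constant average degree. Each node $v$ has an independent uniform color $\sigma_v\in\{\pm1\}$, and
$$p=d(1+\theta)/n,\qquad r=d(1-\theta)/n,$$
for known constants $d>1$ and $0<\theta<1$. Exact recovery is now impossible. The *accuracy* of an output $x\in\{\pm1\}^n$ is $1/2+|\sum_vx_v\sigma_v|/(2n)$. Accuracy bounded away from $1/2$ is attainable if and only if $d\theta^2>1$ [16, 17, 19].

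Iterative algorithms for this problem pay a logarithmic factor to break the symmetry between the colors. A random start has bias about $n^{-1/2}$, and each pass over the graph multiplies the bias by a constant. It is natural to try to do this amplification on a small part of the graph, as Condon and Karp do. At constant degree, however, a small random set of nodes spans very few edges.

Our first result is that the approach works whenever $d\theta^4>1$, that is, whenever $n(p-r)^4>2(p+r)^3$. We add to the core whole sets of leaves of breadth-first trees. Trees of depth $k$ can sustain a useful core if together they contain about $n(d\theta^4)^{-k}$ nodes. We let $k$ fall from order $\log n$ to a constant, each core guiding the choice of the next, so the costs form a geometric series. The algorithm takes $O(n)$ time, and its accuracy is within any fixed $\epsilon$ of optimal.

Our second result is a converse for algorithms that learn about the graph by sending short messages along its edges. They may use any update rule and any adaptive schedule, chosen with knowledge of the states of all nodes. If $d\theta^4<1$, then with $n^{o(1)}$ rounds they need $\omega(n)$ messages. With polylogarithmically many rounds they need $\Omega(n\log\log n)$ one-bit messages. Our algorithm belongs to this class, so $d\theta^4=1$ is the exact threshold for linear cost within it. The converse does not apply to arbitrary random-access algorithms.

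Section 3 presents the algorithm and Section 4 analyzes it. Section 5 defines the message-passing model and proves the lower bound.

## 2 Related Work

The threshold $d\theta^2=1$ was predicted by Decelle et al. [10] and established by Mossel, Neeman and Sly [17, 19] and Massoulié [16]. Abbe and Sandon [2] reach it in $O(n\log n)$ time. The optimal accuracy was determined in [18] for strong signals and by Yu and Polyanskiy [21] in general. Time linear in the number of edges is known at logarithmic degree [12]. Hajek, Wu and Xu [13] come within a factor $\log^*n$ of linear time for a single hidden community, where degrees already carry information. We know of no earlier $O(n)$ algorithm for the symmetric model at constant degree.

Our algorithm borrows three ideas. The use of one imperfect core to build a larger one is from [8]. Starting from the neighbors of a node of high degree is from Dyer and Frieze [11]. Comparing two neighborhoods by counting the edges between their boundaries is the sphere comparison of Abbe and Sandon [1].

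Earlier lower bounds restrict other resources. Kanade, Mossel and Schramm [15] limit the radius of an algorithm. Simchowitz, El Alaoui and Recht [20] limit the number of matrix-vector products in a Gaussian model. Celentano, Montanari and Wu [6] bound first-order methods with a fixed number of iterations by comparison with a tree. These results do not exclude many rounds that each touch few nodes. Chiplunkar et al. [7] prove sublinear query lower bounds for testing cluster structure, and Basu et al. [4] study exact recovery from a limited number of noisy queries.

Claim 9 below is a weighted relative of the bound of Hsieh et al. [14] on nonbacktracking walks in small subgraphs of expanders. The conditioning argument in Section 5.4 is in the style of Csiszár [9].

## 3 Algorithm

Assume $d\theta^4>1$. Put $\lambda=d\theta$ and $\tau=d\theta^2$. Let $k_1$ be the least integer with $\tau^{2k_1}\ge n$, and let
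$$s_k=\lceil 10^6\,n\tau^{-2k}+\log^4n\rceil .$$
The constants $\eta$ (small), $k_0$ and $t_0$ (large) are chosen in that order, depending on $d,\theta,\epsilon$.

The algorithm keeps a *pool* $U$ of unexamined nodes, initially all nodes. To *grow* from a set of roots $A_0$ to depth $k$, first remove $A_0$ from the pool. Then, for $j=0,\dots,k-1$, remove every pool node that has a neighbor in $A_j$. Each removed node with exactly one such neighbor becomes a child of that neighbor, and these children form $A_{j+1}$. The nodes of $A_k$ are the *leaves*.

**Algorithm 1**

**Phase 1:** Remove the first $\lceil n^{0.1}\rceil$ nodes from the pool. Find the first of them with exactly $D=\lceil\sqrt{\log n}\rceil$ neighbors in the pool. Grow from these neighbors to depth $k_1$. Let the core $K$ be the set of leaves.

**Phase 2:** For $k=k_1,k_1-1,\dots,k_0$, perform the following *stage*. Choose $s_k$ random roots from the pool and grow from them to depth $k$. Let $L_i$ be the set of leaves descended from the $i$th root. Accept $L_i$ if more than $d|L_i||K|/n$ edges join it to $K$. Replace $K$ by the union of the accepted sets.

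**Phase 3:** Discard random pool nodes until $\lfloor(1-\eta)n\rfloor$ remain. Record whether each remaining node has a neighbor in $K$, and convert this bit to a noisy color as in Section 4.3. Run $t_0$ iterations of belief propagation on the pool, starting from these noisy colors. Give each pool node its more likely color, and color the other nodes arbitrarily.

If a step cannot be carried out, the algorithm fails.

## 4 Analysis

"With high probability" means with probability $1-o(1)$. The *broadcast tree* is a Galton–Watson tree with Poisson$(d)$ offspring. Its root has a uniform color, and each child copies its parent's color with probability $(1+\theta)/2$. The colored graph converges locally to this tree [17].

Let $\mathrm{acc}(d,\theta)$ be the limit, as $t\to\infty$, of the best probability of guessing the root's color from the tree and the colors at depth $t$. It exceeds $1/2$ when $d\theta^2>1$, and no algorithm on the graph has higher limiting accuracy [18].

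**Theorem 1** *Let $d\theta^4>1$ and $\epsilon>0$. With high probability, Algorithm 1 runs in $O(n)$ time on adjacency lists and has accuracy at least $\mathrm{acc}(d,\theta)-\epsilon$.*

The time bound holds because each adjacency list is scanned $O(1)$ times and the trees are disjoint.

For correctness, condition on the colors, and expose a pair of nodes only when a decision depends on it. Pairs inside the pool are then unexposed, as are pairs joining the pool to the newest generation or to the core. Write $M(S)=\sum_{v\in S}\sigma_v$, and let $U_c$ be the number of pool nodes of color $c$. Implied constants in Sections 4.1 and 4.2 do not depend on $k_0$.

### 4.1 Growth of the Trees

Let $\eta_k=n^{-1/12}+n^{-1}\sum_{i=k}^{k_1}s_id^i$. Since $\tau^2=d\cdot d\theta^4$, we have $d^{k_1}=n^{1-\Omega(1)}$ and
$$\eta_k=O\big((d\theta^4)^{-k}\big)+n^{-\Omega(1)}.$$
Taking $k_0$ large therefore makes $k\eta_k$ as small as we wish for all $k_0\le k\le k_1$. Also $\theta^k\ge d^{-k/4}\ge n^{-1/4}$, so $\eta_k\theta^k\ge n^{-1/3}$.

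Each candidate in Phase 1 independently has $D$ pool neighbors with probability $n^{-o(1)}$, so with high probability one does. The number of its neighbors sharing its color is within $o(1)$ in total variation of Binomial$(D,(1+\theta)/2)$. Hence $|M(A_0)|\ge\theta D/2$ with high probability.

A *family* consists of the descendants of a set $F_0$ of roots, and $F_j$ denotes its $j$th generation. In Phase 1 we take $F_0=A_0$. In each stage of Phase 2 we take two families, one for each root color. Always $|M(F_0)|\ge\theta|F_0|/2$.

**Claim 2** *With high probability, every stage $k$ has at least $s_k/3$ roots of each color, and every generation of every family satisfies*
$$\frac12\le\frac{|F_j|}{d^j|F_0|}\le2,\qquad \frac12\le\frac{M(F_j)}{\lambda^jM(F_0)}\le2 .$$

**Proof** We use induction over the $O(\log^2n)$ growth steps, treating Phase 1 as part of stage $k_1$. Let $q_c$ be the probability that a pool node of color $c$ has no neighbor in $A_j$. Then
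$$q_c=1-O(|A_j|/n),\qquad \log(q_+/q_-)=O(|M(A_j)|/n).$$
By Hoeffding's inequality, $U_c$ starts at $n/2+O(n^{0.6})$, and each step changes it to $U_cq_c+O(n^{0.6})$.

By induction, the generations of a stage $i$ have total size $O(s_id^i)$, and their values of $|M|$ sum to $O(s_id^i\theta^i)$. So throughout stage $k$,
$$U_cq_c=\tfrac n2(1+O(\eta_k)),\qquad U_+q_+-U_-q_-=O(n\eta_k\theta^k).\tag{1}$$
The same estimates hold for $U_c$, which gives the assertion about roots.

Let $p_{ac}\in\{p,r\}$ be the edge probability between $a\in A_j$ and a node of color $c$. Such a pool node becomes a child of $a$ with probability $q_cp_{ac}/(1-p_{ac})$. Summing and using (1),
$$E|F_{j+1}|=d|F_j|(1+O(\eta_k)),$$
$$EM(F_{j+1})=\lambda M(F_j)(1+O(\eta_k))+O\big(|F_j|\,|U_+q_+-U_-q_-|/n\big).\tag{2}$$

Both quantities are sums of independent terms and have variance $O(|F_j|)$. By Chebyshev's inequality, they deviate from their means by at most $(j+1)|F_0|^{1/4}|F_j|^{1/2}$, except with probability $O((j+1)^{-2}|F_0|^{-1/2})$. These probabilities sum to $o(1)$ over all families.

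The relative error introduced at step $j$, in either quantity, is thus $O(\eta_k+(j+1)|F_0|^{-1/4}\tau^{-j/2})$. The sum over $j<k$ is $O(k\eta_k)+o(1)$, which closes the induction. □

### 4.2 Phases 1 and 2

**Claim 3** *With high probability, the core at the start of each stage $k$ satisfies*
$$M(K)^2/|K|\ge48^2\,n\tau^{-(k+1)},\tag{3}$$
*and the final core satisfies $|M(K)|\ge s_{k_0}\lambda^{k_0}/12$.*

**Proof** After Phase 1, Claim 2 gives $M(K)^2/|K|\ge\theta^2D\tau^{k_1}/32$. This implies (3), because $\tau^{2k_1}\ge n$ and $D\to\infty$.

Assume (3) at stage $k$, and write $s=s_k$. The number of edges between $L_i$ and $K$, minus the acceptance threshold, is $Z_i+\xi_i$, where
$$Z_i=\lambda M(K)M(L_i)/n .$$
Given the trees, the $\xi_i$ are independent and centered, with total variance at most $V=4sd^{k+1}|K|/n$. So $\sum_i|\xi_i|$ has mean at most $\sqrt{sV}$ and variance at most $V$. With probability at least $1-1/s$,
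$$\sum_i|\xi_i|\le2\sqrt{sV}\le s\lambda^{k+1}|M(K)|/(12n),$$
where the second inequality is (3).

Applying Claim 2 to the roots whose color is the sign of $M(K)$ gives
$$\sum_i\max(Z_i,0)\ge s\lambda^{k+1}|M(K)|/(6n).$$
For all real $Z$ and $\xi$ we have $Z\mathbf 1[Z+\xi>0]\ge\max(Z,0)-|\xi|$. Hence the new core $K'$ has $|M(K')|\ge s\lambda^k/12$. Since $|K'|\le2sd^k$,
$$M(K')^2/|K'|\ge s\tau^k/288\ge48^2n\tau^{-k}.$$
This is (3) for the next stage. □

**Claim 4** *With high probability, the pool at the end of Phase 2 has $M(U)=o(n)$.*

**Proof** Let $\phi_k$ be the largest value of $|\log(U_+/U_-)|$ during stage $k$, and consider a fixed $k$. The roots are a random sample, so $M(A_0)=O(\phi_ks_k)+o(n)$. Applying (2) to all the roots gives $M(A_j)=O(\phi_ks_kd^j)+o(n)$. Therefore
$$\phi_k\le\phi_{k+1}+O(\eta_k\phi_k)+o(1).$$
The $\eta_k$ decay geometrically, up to $o(1)$. So for every fixed $k\ge k_0$ we have $\phi_{k_0}\le2\phi_k+o(1)=O(\eta_k)+o(1)$. Now let $k$ grow. □

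### 4.3 Phase 3

We use the following result.

**Theorem 5 (Yu and Polyanskiy [21])** *On the broadcast tree, the distributional recursion of belief propagation has at most one nontrivial symmetric fixed point. If the colors at depth $t$ are flipped independently with a fixed probability less than $1/2$, the best probability of guessing the root's color still tends to $\mathrm{acc}(d,\theta)$.*

It follows that $\mathrm{acc}(d',\theta)\to\mathrm{acc}(d,\theta)$ as $d'\uparrow d$. Indeed, any limit of the nontrivial fixed points for $d'$ is a fixed point for $d$, by continuity of the recursion. It is nontrivial because $\mathrm{acc}$ is monotone in $d'$. Choose $\eta$ so that $d'=(1-\eta)d$ satisfies
$$(1-\eta)\,\mathrm{acc}(d',\theta)\ge\mathrm{acc}(d,\theta)-\epsilon/2 .$$
By (1), for large $k_0$ the pool has at least $(1-\eta)n$ nodes when Phase 3 begins.

A pool node of color $c$ has no neighbor in $K$ with probability
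$$q_c=\exp\big(-(d|K|+c\lambda M(K))/n\big)+o(1).$$
Given the colors, these events are independent of each other and of the edges inside the pool. By Claim 3, $|q_+-q_-|$ is at least a positive constant. The algorithm knows $q_+q_-$ up to $o(1)$ from $|K|$. By Claim 4, it knows $\bar q=(q_++q_-)/2$ up to $o(1)$ from the observed frequency. It therefore knows the unordered pair $\{q_+,q_-\}$ up to $o(1)$. Since $|K|/n$ is small, $\bar q>1/2$.

Give a node with no neighbor in $K$ the label $+1$ with probability $1/(2\bar q)$, and give all other nodes the label $-1$. Up to a global sign and $o(1)$ errors, this is the true color passed through a symmetric channel whose bias is known and bounded below. Further random flips make the bias a fixed constant.

The labeled pool now converges locally to the broadcast tree of mean degree $d'$ with noisy colors. By Theorem 5, for large $t_0$ belief propagation is correct on a fraction at least $\mathrm{acc}(d',\theta)-\epsilon/4$ of the pool. Its messages are bounded and its updates are continuous, so rounding them to a large constant number of bits loses at most another $\epsilon/4$. This proves Theorem 1. □

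## 5 A Lower Bound for Message Passing

### 5.1 Model and Motivation

Call each end of an edge a *port*, and number the ports at each node in random order. A *ping algorithm* is a controller with unlimited computation, memory and randomness. It knows the nodes and their ports, but not how the ports are paired into edges. In each round it names a set of ports and is told the set of their partners. Each named port costs one *ping*.

Counting the neighbors of every node in a set $S$ takes one round, and costs as many pings as there are entries in the adjacency lists of $S$. A $B$-bit message can be sent with one ping by splitting a round into $2^B$ rounds. So a protocol with $n^{o(1)}$ rounds and $o(\log n)$-bit messages is a ping algorithm with $n^{o(1)}$ rounds and one ping per message. This covers low-precision power iteration, belief propagation and label propagation, with any adaptive choice of which nodes speak in each round.

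Algorithm 1 can be run with $O(\log^3n)$ rounds and $O(n)$ pings. A growth step takes one round and shows each child the port leading to its parent. One round of pings from $K$ gives each leaf its number of neighbors in $K$. Leaf counts and edge counts are added up the trees in binary, and the decisions are passed back down. In stage $k$ there are $O(s_kd^{k-i})$ nodes at height $i$, and with high probability their counts total $O(s_kd^k)$. By concavity of the logarithm they send $O((i+1)s_kd^{k-i})$ bits. These bounds sum to $O(n)$.

**Theorem 6** *Let $d\theta^4<1$ and $\epsilon>0$. There is $c>0$ with the following property. Let $2\le T\le n^c$ and $L=\log n/\log T$. Suppose that a $T$-round ping algorithm uses either*

*(i) at most $cn\log L$ pings in total, or*

*(ii) at most $cL$ pings on each edge.*

*Then it attains accuracy $1/2+\epsilon$ with probability $o(1)$.*

For $T\ge\log^2n$, the controller can learn the entire graph with $O(L)$ pings per edge, by sending the names of the ports in base $\lfloor\sqrt T\rfloor$. So (ii) is tight in that range, and a superlinear bound in this model requires $T=n^{o(1)}$.

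The intuition for the fourth power is as follows. Passing beliefs over all edges multiplies their second moment by about $d\theta^2$. Updates confined to a small set of edges can still increase the second moment, by spreading a few large beliefs. We show that such updates carry the fourth moment over a distance $k$ with a factor of only about $(d\theta^4)^k$. When $d\theta^4<1$, a batch of $\delta n$ pings therefore multiplies the fourth moment by at most a constant, however many rounds it occupies.

To make this precise, orient the edges of the broadcast tree at random, and give each node a private random seed. A *tree protocol* has finitely many rounds. In each round one bit is written on every edge, by its tail in odd rounds and by its head in even rounds. A node's *view* consists of its seed, its oriented ports, the bits on its edges and its hints. Its bits and its final output $x_v$ are functions of its view. Before each round a node may receive a *hint*, which tells it its own color. The probability of this may depend on its view and on its color. All nodes use the same rules.

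The *cost* is the expected number of ones written by the root $o$. The *hint rate* is the probability that $o$ ever receives a hint.

**Lemma 7** *If $d\theta^4<1$, every tree protocol with cost $m$ and hint rate $\kappa$ satisfies*
$$|E\,x_o\sigma_o|\le e^{C(1+m)}\kappa^{1/32},$$
*where $C$ depends only on $d$ and $\theta$.*

**Lemma 8** *There is $c_0>0$ such that the following holds for large $n$. Let $b\ge1$ be an integer with $(2T+2)^{b+1}\le n^{c_0}$. Suppose that a $T$-round algorithm with at most $mn$ pings attains accuracy $1/2+\epsilon$ with probability bounded away from zero. Then some tree protocol has $E\,x_o\sigma_o\ge\epsilon$, cost at most $m+1$, and hint rate at most $2m/b+n^{-1/4}$.*

*If instead the algorithm pings every edge fewer than $b$ times, the cost is at most $db+1$ and the hint rate is at most $n^{-1/4}$.*

**Proof of Theorem 6** Suppose that the success probability is bounded away from zero along a subsequence. Note that $L\ge1/c$ and $2T+2\le T^3$.

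In case (i), take $b=\lfloor c_0L/3\rfloor-1$. The two lemmas give $\epsilon=O(L^{Cc}(\log L/L)^{1/32})$, which is false when $c$ is small.

In case (ii), take $b=\lfloor cL\rfloor+1$. The lemmas give $\epsilon\le n^{O(c)-1/128}$, which is again false. □

### 5.2 Sparse Functions on the Tree

Here $e$ and $f$ range over edges taken in either direction, regardless of the random orientation. Write $f\to_ke$ if $f$ and $e$ are the first and last edges of a directed path on $k+2$ distinct nodes. Define
$$(B^kg)(e)=\sum_{f\to_ke}g(f).$$

All functions below are measurable, isomorphism-invariant functions of a directed edge in the tree, together with the colors and random choices. Let $\langle g\rangle$ be the expected sum of $g$ over the edges leaving $o$. The mass transport principle [3] lets us exchange sums inside $\langle\cdot\rangle$ as on a finite graph.

Degrees are unbounded, so we need a weighted norm $\|g\|=\langle\omega g^2\rangle^{1/2}$.

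**Claim 9** *Let $\Lambda>d$. For every sufficiently large $k$ there are constants $C_1,\delta_1>0$ and a weight $\omega\ge1$, depending only on the uncolored tree, with $\langle\omega^2\rangle<\infty$, such that for all $g\ge0$:*

*(i) $\|Bg\|\le C_1\|g\|$;*

*(ii) if $\langle\mathbf 1[g\ne0]\rangle\le\delta_1$, then $\|B^kg\|\le2(k+2)\Lambda^{k/2}\|g\|$.*

**Proof** Let $f\to_ke$ along the path $y_0,\dots,y_{k+1}$. Let $N_i^-$ count the edges $f'\to_ke$ whose path has $y_i$ in position $i$. Let $N_i^+$ count the edges $e'$ with $f\to_ke'$ whose path has $y_i$ in position $i$. Put
$$R(f,e)=\max_iN_i^-N_i^+ .$$
This depends only on the side trees hanging from $y_1,\dots,y_k$.

Fix an integer $\gamma\ge2$ with $d^{1+1/\gamma}<\Lambda$. The $j$th generation of the Galton–Watson tree has $L^{2\gamma}$ norm $O(d^j)$. From $f$ there are $d^k$ paths in expectation, and the side trees along a path are independent Galton–Watson trees. Hence, for large $k$,
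$$E\sum_{e:\,f\to_ke}\big(R(f,e)/\Lambda^k\big)^\gamma=O\big(k\,d^{k(1+\gamma)}\Lambda^{-k\gamma}\big)\le1/4 .$$

Give a link $f\to_ke$ the value $R(f,e)/\Lambda^k$. Give a link $f\to_1e$ through a node of degree $\Delta$ the value $\Delta^2/C_1^2$, with $C_1$ so large that the analogous expectation is also at most $1/4$. Let $\omega(f)$ be the supremum of the product of the values over finite chains of links starting at $f$, including the empty chain. Successive links depend on disjoint parts of the tree, so $E\omega^\gamma\le\sum_{j\ge0}2^{-j}=2$.

If $f\to_1e$, then $\omega(e)\le C_1^2\omega(f)/\Delta^2$. Cauchy–Schwarz and mass transport now give (i).

If $f\to_ke$, then $\omega(e)\le\Lambda^k\omega(f)/R(f,e)$. Define
$$(Jg)(e)=\sum_{f\to_ke}R(f,e)^{-1/2}g(f).$$
To prove (ii) it suffices to show that
$$\langle(Jg)^2\rangle\le4(k+2)^2\langle g^2\rangle\tag{4}$$
for $g$ of small support, and to apply this to $\sqrt\omega\,g$. By approximation and Fatou's lemma, we may assume that $g$ is bounded, depends on a neighborhood of bounded radius, and has $\langle\mathbf 1[g\ne0]\rangle\le2\delta_1$.

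Evaluate $g$ on a planted graph with $N\to\infty$ nodes, setting it to zero wherever a sufficiently large fixed neighborhood contains a cycle. By local convergence, it suffices to prove (4) on this graph with high probability.

Let $H$ be the union of the paths $f\to_ke$ with $g(f)\neq0$. By Cauchy–Schwarz, $H$ has $O_k(\sqrt{\delta_1})N$ nodes. Put $\beta=1/(2k+2)$. The expected number of $s$-node sets spanning more than $(1+\beta)s$ edges is at most $(O(1)(s/N)^\beta)^s$. So for small $\delta_1$, with high probability every subgraph of $H$ has at most $1+\beta$ times as many edges as nodes.

By Hall's theorem, there is a fractional matching of the edges of $H$ to their endpoints that gives each edge total weight $1/(1+\beta)$. Write it as a mixture of matchings, and let each matched edge point away from its matched endpoint. We obtain a random placement of arrows with at most one arrow leaving each node.

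With probability at least $1/2$, a given path of $k+1$ edges has an arrow on every edge. These arrows must all point toward one position $i$. Thus $Jg\le2E\sum_{i=0}^{k+1}J_ig$, where $J_i$ keeps only the paths pointing toward position $i$.

For such a path, $f$ determines $y_i$ by following arrows, and so does $e$. Summing over these paths, we get $\sum_f1/N_i^-\le1$ for each $e$, and $\sum_e1/N_i^+\le1$ for each $f$. Therefore
$$\sum_e(J_ig)(e)^2\le\sum_e\Big(\sum_f\frac1{N_i^-}\Big)\Big(\sum_f\frac{g(f)^2}{N_i^+}\Big)\le\sum_fg(f)^2 .$$
The triangle inequality gives (4). □

### 5.3 Proof of Lemma 7

We use Burkholder's inequality [5]: for $q>1$ and a martingale starting at zero, $E|X_t|^q$ and $E(\sum_{i\le t}(X_i-X_{i-1})^2)^{q/2}$ agree up to factors depending only on $q$.

Fix $\Lambda$ with $d<\Lambda<\theta^{-4}$. All conditional expectations below are also conditioned on the uncolored tree, its orientation and its port numbers.

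**Beliefs.** For $e=(u,v)$, let $h_e(t)$ be the string written on $e$ in the first $t$ rounds. Let $P^e$ be the law of the same protocol when the colors on the two sides of $e$ are generated independently. The true law has density $1+\theta\sigma_u\sigma_v$ with respect to $P^e$. Passing between the two therefore changes nonnegative expectations by a factor depending only on $\theta$. Define
$$a_e(t)=E^e[\sigma_u\mid h_e(t)],\qquad I_e(s,t)=\sum_{s<i\le t}\big(a_e(i)-a_e(i-1)\big)^2 .$$
Our potential is $\Phi(t)=\|I(0,t)\|$. It is finite, and $\Phi(0)=0$.

Let $\rho_e(h\mid c)$ be the probability that $u$ writes its bits of $h$, given $\sigma_u=c$, when its side of the tree is fed the other bits of $h$. Then $\rho_e(h_e(t)\mid c)$ is proportional to $1+c\,a_e(t)$.

**A $k$-step inequality.** Let $S$ be the set of nodes on $u$'s side of $e$ within distance $k-1$ of $u$. Work under $P^e$. Reveal all randomness on $v$'s side and the seeds in $S$. Then reveal, one at a time and in chronological order, the hint outcomes in $S$ and the bits arriving on the edges $f\to_ke$. Stop after the bits of round $t-1$ and the hints preceding round $t$.

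Let $X$ be the resulting martingale of conditional means of $\sigma_u$. It starts at zero. The revealed information determines $h_e(t)$, so $a_e(t)$ is a conditional expectation of the final value of $X$.

At every moment, the conditional law of the colors in $S$ is the broadcast law multiplied by factors that each involve one color. The hints, and their absence, contribute such factors. An edge $f\to_ke$ entering $z\in S$ contributes $1+\theta a_f\sigma_z$.

In terms of half log-likelihood ratios, contributions add at each node and pass through an edge by the map $y\mapsto\operatorname{artanh}(\theta\tanh y)$. This map is $\theta$-Lipschitz. Hence a change $\Delta a_f$ changes $X$ by at most $\theta^k|\Delta a_f|/(1-\theta^2)$.

Let $Y_e$ be the sum of the squared changes of $X$ at hint steps. Apply Burkholder's inequality with $q=4$ to $a_e$, then Jensen's inequality, then Burkholder's inequality to $X$. Multiplying by $\omega(e)$ and averaging gives
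$$\Phi(t)\le C_0\theta^{2k}\|B^kI(0,t-1)\|+C_0\|Y\|,\tag{5}$$
where $C_0$ depends only on $\theta$. Fix $k$ so large that Claim 9 applies and
$$2C_0(k+2)(\Lambda\theta^4)^{k/2}\le1/4 .$$

**Hints.** Only a node's first hint can change $X$. Suppose it arrives at a given step with conditional probability $\pi$. The change in $X$ has mean zero, has absolute value at most 2, and takes a single value when no hint arrives. Its expected absolute value is therefore at most $4\pi$.

So $E^eY_e$ is at most 8 times the expected number of hinted nodes in $S$. Mass transport and Cauchy–Schwarz give $\langle Y\rangle=O(\kappa^{1/2})$. Since $|X|\le1$, Burkholder's inequality gives $\langle Y^7\rangle=O(1)$. Thus
$$\|Y\|^2\le\langle\omega^2\rangle^{1/2}\langle Y\rangle^{1/4}\langle Y^7\rangle^{1/4}=O(\kappa^{1/8}).\tag{6}$$

**A cheap sequence of rounds.** Suppose that rounds $s+1,\dots,t-1$ have total cost at most $\delta$, and put $g=I(s,t-1)$. Call $e$ *active* if a one is written on it in these rounds. Let $\pi_e=P^e[e\text{ active}\mid h_e(s)]$. For a constant $\alpha\le1/2$, call $e$ *quiet* if it is not active and $\pi_e\le\alpha$. By Markov's inequality,
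$$\langle\mathbf 1[\text{not quiet}]\rangle=O(\delta/\alpha).$$

Silence on a quiet edge carries little information. To see this, fix $h_e(s)$ with $\pi_e\le\alpha$, and follow its all-zero continuation. In round $i$, let $\pi_i\le\alpha$ be the probability of a one. Let $y_i$ and $y_i'$ be the changes in $a_e$ caused by a zero and by a one. The martingale property gives $(1-\pi_i)y_i=-\pi_iy_i'$. Hence
$$E^e[g(e)\mid h_e(s)]\ge(1-\alpha)\sum_i\pi_i(y_i')^2\ge\frac1{8\alpha}\sum_iy_i^2 .$$
On a quiet edge, $g(e)=\sum_iy_i^2$. Jensen's inequality now gives $\|g\mathbf 1[\text{quiet}]\|=O(\alpha)\|g\|$.

Split $I(0,t-1)$ into $I(0,s)$, the quiet part of $g$, and the rest of $g$. Apply Claim 9(i) $k$ times to the first two parts, and Claim 9(ii) to the third. Choose $\alpha$, and then $\delta$, small enough. Since $\|g\|\le\Phi(t)$, inequalities (5) and (6) give
$$\Phi(t)\le C_0C_1^k\Phi(s)+\tfrac14\Phi(t)+\tfrac14\Phi(t)+O(\kappa^{1/16}).$$
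Thus $\Phi(t)=O(\Phi(s)+\kappa^{1/16})$.

**Conclusion.** Divide the rounds into blocks, ending a block as soon as its cost exceeds $\delta$. There are at most $1+m/\delta$ blocks. The last estimate applies to each, since it places no restriction on the cost of round $t$. So the final value of $\Phi$ is at most $e^{O(1+m)}\kappa^{1/16}$.

Finally, form the martingale $X$ for $\sigma_o$ under the true law, with $S=\{o\}$ and all edges entering $o$. Since the root's output is a function of the revealed information,
$$(E\,x_o\sigma_o)^2\le EX^2=O(\langle I\rangle+\kappa)=O(\Phi+\kappa),$$
where $X$, $I$ and $\Phi$ take their final values. This proves the lemma. □

### 5.4 Proof of Lemma 8

The number of rounds may far exceed the diameter of the graph, so local convergence does not suffice. We extract the strategy of a typical node from a successful run, and then repair it so that it is exactly consistent on the tree.

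Let $W=(2T+2)^{b+1}$. Call a quantity *negligible* if it is $O(W^{C}n^{-1/3})$ for an absolute constant $C$. For small $c_0$, the negligible quantities below are $o(n^{-1/4})$.

**Step 1: Normalizing the algorithm.** Given the colors, put a Poisson number of arcs on each ordered pair $(u,v)$, loops included. The mean is $w_{uv}/2$, where $w_{uv}$ is $p/(1-p)$ for equal colors and $r/(1-r)$ otherwise. This multigraph is simple with probability bounded below, uniformly in the colors. Conditioned on being simple, it is the planted graph with a random orientation. So we may work with the multigraph, halting the algorithm if it would exceed its budget.

Tell the algorithm the orientation of each port. Split each round into one for tails and one for heads, and add a silent final round. Each edge now has a binary *history*, seen at both of its ports.

When a history acquires $b$ ones, *retire* the edge and tell the algorithm the color of the node at each retired port. Given the colors and all observations, the law of the pairing is proportional to $\prod w_{uv}$, and it factors over the classes of ports with equal history. The algorithm can therefore sample the pairing of the retired ports itself, and answer later pings on them itself. This does not change the joint law of its output and the colors.

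We may thus assume that only zeros are written on retired edges. At most $mn/b$ edges retire, and there are at most $W$ possible histories of all lengths.

**Step 2: Independent nodes.** The *table* of a run lists the number of nodes of each color and the numbers $N(c,c',h)$. The latter count the edges with tail color $c$, head color $c'$ and history beginning with $h$.

With high probability all degrees are at most $\log n$, and the color counts and the entries with empty $h$ are within $\sqrt{n\log n}$ of their means. Consider only such runs. They have $n^{O(W)}$ possible tables. After negating the output if necessary, there is a table $N$ for which the following event $\mathcal E$ has probability $n^{-O(W)}$:

- the tail ports and the head ports both have table $N$;
- all degrees are at most $\log n$;
- $\sum_vx_v\sigma_v\ge2\epsilon n$.

Put $q(c,c',h)=N(c,c',h1)/N(c,c',h)$, taking undefined ratios to be zero.

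Now run the algorithm in a model $P_N$ with no pairing at all. Each node independently receives a color, ports and far-end colors distributed as at the root of the broadcast tree. A port whose turn it is to read receives an independent bit of mean $q(c,c',h)$. On observations that are impossible in a graph, let the algorithm write zeros.

Each outcome in $\mathcal E$ is at most $n^{O(W)}$ times as likely in the multigraph as under $P_N$. There are two reasons. First, given the initial counts, the node data have the same law in both models, and these counts have probability $n^{-O(1)}$ under $P_N$. Second, in the multigraph the ports of a class $(c,c',h)$ that read a one form a uniform subset of the prescribed size. Under $P_N$ that size occurs with probability at least $1/(N(c,c',h)+1)$.

Hence $Q=P_N(\cdot\mid\mathcal E)$ has relative entropy $\mathrm{KL}(Q\|P_N)=O(W\log n)$.

**Step 3: The strategy of one node.** The *record* of a node consists of its observations, its actions (written bits and output), and finally its hidden colors. Let $Q_v$ be the law of the record of $v$ under $Q$. Let $\pi_v$ be the strategy that chooses each action with its $Q_v$-conditional law given the earlier observations and actions of $v$. Let $\nu_v$ be the law of the record of an isolated node that follows $\pi_v$ and reads according to $q$.

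Under $P_N$, given all past observations and actions, the next observations at different nodes are independent, and each has a law determined by that node's own past. The same is true of the hidden colors at the end. Apply the chain rule for relative entropy and drop the terms for actions. Superadditivity against product measures, followed by convexity, gives
$$\sum_v\mathrm{KL}(Q_v\|\nu_v)\le\mathrm{KL}(Q\|P_N).$$

Let $\pi$ be the strategy that picks $v$ uniformly and follows $\pi_v$, and let $\nu$ be its law. By Pinsker's inequality, $\nu$ is negligibly far in total variation from $n^{-1}\sum_vQ_v$.

The *port measure* of a law on records gives the expected number of tail ports, and of head ports, in each class $(c,c',h)$. Degrees above $\log n$ contribute negligibly. So on each side the port measure of $\nu$ is negligibly far from $N/n$ in $\ell^1$.

**Step 4: Removing the reader's color.** The far-end color of a port influences a node only through the bits read on that port. Under $\nu$, the probability that a port of class $(c,c',h)$ writes a one therefore depends only on $h$ and the writer's color. Call this probability $q^*$.

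The corresponding probability for $N/n$ is $q$. By Step 3,
$$\sum_{c,c',h}\frac{N(c,c',h)}n\,|q^*-q|$$
is negligible.

Let $\nu'$ be the law of a node that follows $\pi$ but reads according to $q^*$, and let $\mu'$ be its port measure. Let $\mu^*$ be the port measure that starts from the tree's distribution of colors and generates every bit according to $q^*$. Coupling round by round shows that $\nu'$ is negligibly far from $\nu$, and that $\mu^*$ is negligibly far from $N/n$. Hence $\mu'$ is negligibly far from $\mu^*$.

**Step 5: Exact consistency.** Below, $\mu(c,h)$ denotes mass on the writing side with writer's color $c$, summed over the far-end color. Modify $\pi$ as follows.

For each port about to extend its history from $h$ to $ha$, the node *stops*, before writing, with probability
$$\max\big(0,\;1-\mu^*(c,ha)/\mu'(c,ha)\big).$$
Let $\mu''(c,ha)$ be the mass written by nodes that have not stopped. Stopping only removes mass, so $\mu''(c,ha)\le\mu^*(c,ha)$. A stopped node learns its color. From then on, on a port with history $h$, it writes $a$ with probability proportional to $\mu^*(c,ha)-\mu''(c,ha)$.

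By induction on the rounds, a node that reads according to $q^*$ and follows this rule has port measure exactly $\mu^*$. In particular, it writes according to $q^*$. Its probability of ever stopping is at most $\sum|\mu'-\mu^*|$, which is negligible.

Use this rule at every node of the broadcast tree. It is a tree protocol. Retirement is a hint. A node that already knows its color tosses the stopping coins itself, and for any other node stopping is a hint.

Each child of a node has, besides the edge to its parent, Poisson$(d)$ independent subtrees. By induction on the rounds, the child reads from these according to $q^*$, and so writes to its parent according to $q^*$. The root's record therefore has exactly the law of the isolated node above.

That law is negligibly far from $n^{-1}\sum_vQ_v$, and its port measure is negligibly far from $N/n$. Up to negligible errors, then, $E\,x_o\sigma_o\ge2\epsilon$, the cost is at most $m$, and the hint rate is at most $2m/b$.

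If every edge is pinged fewer than $b$ times, no edge retires. The table has at most $dn$ edges, so it records at most $dbn$ ones. This gives the last assertion of the lemma. □

## 6 Future Work

For polylogarithmically many rounds, Theorem 6 gives $\Omega(n\log\log n)$ pings in total, while $O(n\log n/\log\log n)$ suffice to learn the graph once $T\ge\log^2n$. We expect the larger figure to be correct when $d\theta^4<1$, but have proved the corresponding bound only for the most heavily used edge. The loss occurs in Step 1 of Section 5.4, where the colors at retired edges are given away.

The case $d\theta^4=1$ remains open. So does the extension to more than two classes, where the Lipschitz bound of Section 5.3 needs a replacement.

Finally, our lower bound does not cover fully sequential heuristics or algorithms that use the names of neighbors. Can any such algorithm recover the bisection in linear time when $d\theta^4<1<d\theta^2$?

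## References

[1] E. Abbe and C. Sandon. "Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery," in *Proceedings of FOCS*, 2015.

[2] E. Abbe and C. Sandon. "Proof of the achievability conjectures for the general stochastic block model," *Communications on Pure and Applied Mathematics*, 71 (2018).

[3] D. Aldous and R. Lyons. "Processes on unimodular random networks," *Electronic Journal of Probability*, 12 (2007).

[4] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi. "Query-limited community recovery in stochastic block models," arXiv:2606.02055, 2026.

[5] D. L. Burkholder. "Distribution function inequalities for martingales," *Annals of Probability*, 1 (1973).

[6] M. Celentano, A. Montanari and Y. Wu. "The estimation error of general first order methods," in *Proceedings of COLT*, 2020.

[7] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar and Y. Peres. "Testing graph clusterability: algorithms and lower bounds," in *Proceedings of FOCS*, 2018.

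[8] A. Condon and R. M. Karp. "Algorithms for graph partitioning on the planted partition model," *Random Structures and Algorithms*, 18 (2001).

[9] I. Csiszár. "Sanov property, generalized I-projection and a conditional limit theorem," *Annals of Probability*, 12 (1984).

[10] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Physical Review E*, 84 (2011).

[11] M. E. Dyer and A. M. Frieze. "The solution of some random NP-hard problems in polynomial expected time," *Journal of Algorithms*, 10 (1989).

[12] V. Feldman, W. Perkins and S. Vempala. "Subsampled power iteration: a unified algorithm for block models and planted CSP's," arXiv:1407.2774.

[13] B. Hajek, Y. Wu and J. Xu. "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," arXiv:1510.02786.

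[14] J.-T. Hsieh, T. McKenzie, S. Mohanty and P. Paredes. "Explicit two-sided unique-neighbor expanders," in *Proceedings of STOC*, 2024.

[15] V. Kanade, E. Mossel and T. Schramm. "Global and local information in clustering labeled block models," arXiv:1404.6325.

[16] L. Massoulié. "Community detection thresholds and the weak Ramanujan property," in *Proceedings of STOC*, 2014.

[17] E. Mossel, J. Neeman and A. Sly. "Reconstruction and estimation in the planted partition model," *Probability Theory and Related Fields*, 162 (2015).

[18] E. Mossel, J. Neeman and A. Sly. "Belief propagation, robust reconstruction and optimal recovery of block models," *Annals of Applied Probability*, 26 (2016).

[19] E. Mossel, J. Neeman and A. Sly. "A proof of the block model threshold conjecture," *Combinatorica*, 38 (2018).

[20] M. Simchowitz, A. El Alaoui and B. Recht. "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proceedings of STOC*, 2018.

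[21] Q. Yu and Y. Polyanskiy. "Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations," *IEEE Transactions on Information Theory*, 70 (2024).
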